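# Pareto-Improving Data Sale: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradwohl and Tennenholtz study a Hotelling duopoly in which one firm knows every consumer's location and can sell some of this data to its uninformed rival. They show that selling a particular interval benefits both firms, harms no consumer, and maximizes joint profit among all sales that harm no consumer. We give a short, self-contained proof under the same assumptions: a covered market, any continuous positive density of consumers, and any no-sharing equilibrium as the benchmark. One inequality bounds what an unharmed consumer can pay, and the interval attains this bound for all consumers at once. We also recover their profit-maximizing mechanism when the good is sufficiently valuable, and their opt-in equilibrium when the benchmark price is either the highest one or is kept whenever it remains optimal.

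## 1 Introduction

A firm that knows its customers can price to each of them separately. If it sells this knowledge to a rival, it invites the rival to compete for the same customers. Can such a sale benefit both firms without hurting any consumer? And if so, which records should be sold?

Gradwohl and Tennenholtz [5, 6] answer these questions in a Hotelling market with a fully informed firm $B$ and an uninformed firm $A$. For every no-sharing equilibrium they find an interval of consumers whose data can be sold in a Pareto-improving way. They also show that no other sale that protects every consumer is more profitable. This is Proposition 3 of their paper, and we take it as their main theorem. In this paper we give a simpler proof of it, at full strength.

The apparent difficulty is that a sale has two effects. It changes the prices offered to the consumers whose data is sold (the direct effect), and it can move the uniform price that $A$ offers to everyone else (the indirect effect). The second effect depends on the whole set that is sold and on the distribution of consumers. Comparing mechanisms thus seems to require keeping track of both.

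Our proof avoids this comparison. Let $p$ be $A$'s price without sharing, and let $x$ be the premium that a given consumer is willing to pay for $A$'s good over $B$'s. If she is to be no worse off, then $B$ can charge her at most $p-x$ and $A$ at most $p$. Firm $A$ also cannot charge more than $x$, or $B$ would undercut it. Whatever the mechanism, she therefore pays at most
$$\max\{p-x,\ \min\{p,x\}\}.$$
When the consumers with $p/2\le x\le p$ are shared, everyone pays exactly this amount. That is the whole optimality argument. It shows slightly more than the original statement, since the mechanism maximizes each consumer's payment and not only the total. The remaining claims take one displayed line each, and the price of the data is explicit: $p/2$ per record.

The complete proof consists of Sections 3 and 5. Sections 4 and 6 are not needed for it, and derive the other principal results of [5] in the same notation. Section 4 identifies the profit-maximizing mechanism, under a weaker lower bound on the value of the good than that of [5, Proposition 2]. Section 6 treats consumer opt-in, where a condition on equilibrium selection is needed if the no-sharing price is not unique. Propositions 2–5 carry the numbers of their counterparts in [5].

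**Related literature.** The model, the mechanisms, and the results reproved here are due to Gradwohl and Tennenholtz [5], with proofs in the full version [6]. Their earlier paper [4] proves the consumer-protection and optimality claims for uniformly distributed consumers (Proposition 4 there), and treats general distributions in an appendix.

The uniform-case argument in [4] proceeds by elimination. It lists three ways in which a consumer can remain unharmed, discards one as suboptimal, rules out sharing on two regions of the market, and compares payments on the region that is left. That last comparison, which locates the cutoff $p/2$, reappears in our bound, but the elimination does not. In [6], the uniform price is shown to be stable by treating price increases and price decreases separately. We observe that the revealed-preference argument used there for increases covers all deviations. Our account of the earlier optimality step is based on the uniform case; we have not compared our proof line by line with the general-distribution versions of that step.

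Several other ingredients are standard. The personalized prices in Lemma 1 go back to Thisse and Vives [8]. The fact that a uniform price stays optimal when non-buyers are split off also appears in the Pareto-improving segmentations of Ali, Lewis, and Vasserman [1]. Bounding payoffs over all segmentations and then attaining the bound is a method familiar from Bergemann, Brooks, and Morris [2]. Finally, Choe, Cong, and Wang [3] study a closely related model in which an informed firm shares data in order to raise its rival's price, to the detriment of consumers.

## 2 The Model

We use the model of [5, 6]. Firm $A$ is located at $0$ and firm $B$ at $1$, and both produce at no cost. A unit mass of consumers has locations $\theta\in[0,1]$, with distribution $F$ and a continuous, strictly positive density. We write $\Pr$ and $\mathbb E$ for probability and expectation under $F$.

Each consumer wants one unit, and her utility is her value for the good she buys minus its price. Her value is $v-t\theta$ for $A$'s good and $v-t(1-\theta)$ for $B$'s, where $v>2t>0$. Set
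$$w=v-t\theta,\qquad x=t(1-2\theta).$$
The two values are then $w$ and $w-x$. Both exceed $t$, whereas $|x|\le t$. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

Firm $B$ knows all locations, and firm $A$ initially knows none. A *mechanism* $(S,r)$ consists of a measurable set $S\subseteq[0,1]$ and a transfer $r\in\mathbb R$. The timing is as follows:

1. Firm $B$ reveals the locations of the consumers in $S$, and $A$ pays it $r$.
2. Firm $A$ posts a uniform price $q$, available only to consumers outside $S$.
3. A consumer arrives. Firm $B$ makes her a personalized offer, and if she is in $S$ then $A$ simultaneously does so too.
4. She accepts at most one offer.

Prices are nonnegative. As in [6], ties go to a personalized offer over the uniform one, to the nearer firm when both offers are personalized, and to buying over abstaining. A personalized offer is set to $0$ when no offer would earn a positive amount. We consider pure subgame perfect equilibria, and call $q$ an *equilibrium price for $S$* if it is posted in one of them.

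Fix a no-sharing equilibrium as a benchmark. A mechanism together with a uniform price is *individually rational* (IR) if neither firm's profit, including the transfer, is below the benchmark. It *harms no consumer* if no consumer's utility is below the benchmark. The transfer cancels from joint profit, which is therefore the expected payment of a consumer.

## 3 Equilibrium Prices and No Data-Sharing

We first solve the pricing game for an arbitrary shared set.

**Lemma 1.** *Given $S$ and a uniform price $q$, the equilibrium outcome for each consumer is as follows.*

| Consumer | Buys from | Pays | Utility |
|---|---|---|---|
| $\theta\in S$ | the nearer firm | $\lvert x\rvert$ | $w-x^+$ |
| $\theta\notin S$, $x>q$ | $A$ | $q$ | $w-q$ |
| $\theta\notin S$, $x\le q$ | $B$ | $\min\{q,w\}-x$ | $w-\min\{q,w\}$ |

*In particular, $A$ never sells at a price above $x$. The equilibrium prices for $S$ are the maximizers of*
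$$R_S(q)=q\cdot\Pr[x>q,\ \theta\notin S].$$

**Proof:** Suppose $\theta\notin S$. Firm $B$ makes the sale exactly when its price is at most $\min\{q,w\}-x$, so it charges this amount if it is nonnegative. Since $w>x$, the amount is negative exactly when $x>q$. In that case $w>q$, and the consumer buys from $A$.

Suppose $\theta\in S$ and $x>0$. The offers $x$ by $A$ and $0$ by $B$ are mutual best replies. In any equilibrium $A$ earns at least $x$, because the offer $x$ wins against every offer of $B$. It earns no more, because $B$ would profitably undercut a winning offer above $x$. The case $x<0$ is symmetric, and $x=0$ is ordinary Bertrand competition.

Finally, $A$'s revenue from $S$ does not depend on $q$, and its revenue from the other consumers is $R_S(q)$. ∎

Taking $S=\emptyset$ gives the benchmark. Let $P_A$ be the set of maximizers of $R_\emptyset$, and let $E(p)$ be the no-sharing equilibrium with price $p\in P_A$. The consumer with $x=p$ is located at $\mu(p)=\frac12-\frac p{2t}$.

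**Proposition 1.** *The set $P_A$ is a nonempty compact subset of $(0,t)$. In $E(p)$, every consumer has utility $w-p$.*

**Proof:** The function $R_\emptyset$ is continuous, positive on $(0,t)$, and zero elsewhere. Since $p<t<w$, the last two rows of the table both give utility $w-p$. ∎

**Example 1.** For uniform $F$ we have $R_\emptyset(q)=q(t-q)/(2t)$ on $[0,t]$. Hence $P_A=\{t/2\}$, and $A$ serves $[0,1/4)$.

## 4 Firm-Optimal Data-Sharing

If consumers need not be protected and the good is valuable enough, the firms do best by sharing all of $A$'s half of the market. Firm $A$ then has no reason to keep its uniform price low.

Let $\beta=1-F(1/2)$. The next result is stated in [5] for $v>5t/(2\beta)$, which implies our hypothesis. We keep the case distinction of [6] and sharpen the estimate.

**Proposition 2.** *Suppose $v\ge t+t/\beta$. Then $v-t/2$ is an equilibrium price for $[0,1/2]$. At this price, the mechanism $([0,1/2],0)$ is IR relative to every no-sharing equilibrium, and it maximizes joint profit over all mechanisms and their equilibria. Every maximizer shares $[0,1/2]$, up to a null set.*

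**Proof:** Since $R_{[0,1/2]}\equiv0$, every price is an equilibrium price. At price $v-t/2$, consumers with $x\ge0$ pay $x$ to $A$, and those with $x<0$ pay their full value $w-x$ to $B$. Compare this outcome with any set $S$ and equilibrium price $q$.

Suppose $S$ contains almost every consumer with $x>0$. These consumers again pay $x$. Those with $x<0$ pay at most $w-x$, and strictly less if they are shared. So joint profit is no higher, and equality requires $S=[0,1/2]$ up to a null set.

Otherwise $R_S$ is positive somewhere, so $q<t$. From each consumer, $A$ then collects at most $x^+$ and $B$ at most $t+x^-$. In the proposed outcome $A$ collects $\mathbb E[x^+]$, while $B$ collects
$$\mathbb E[w\mathbf 1_{x<0}]+\mathbb E[x^-]>(v-t)\beta+\mathbb E[x^-]\ge t+\mathbb E[x^-].$$
The proposed outcome thus gives $A$ weakly more revenue and $B$ strictly more. This case includes $S=\emptyset$, which proves IR. ∎

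## 5 Pareto-Improving Data-Sharing

We now turn to the main theorem, which needs no assumption on $v$ beyond $v>2t$. Fix any $p\in P_A$, and let $M^*=(S^*,r^*)$, where
$$S^*=\left[\mu(p),\ \frac14+\frac{\mu(p)}2\right]=\left\{\theta:\ \frac p2\le x\le p\right\},\qquad r^*=\frac p2\,\Pr[S^*].$$

**Proposition 3** (Gradwohl and Tennenholtz). *For every $p\in P_A$, the following hold relative to $E(p)$.*

1. *The price $p$ is an equilibrium price for $S^*$.*
2. *At this price, $M^*$ is IR and harms no consumer. Both firms, and all consumers in the interior of $S^*$, gain strictly.*
3. *If a mechanism $(S,r)$ with uniform price $q$ harms no consumer, then its joint profit is at most that of $M^*$ at price $p$. It is strictly lower unless $q=p$ and $S=S^*$ up to a null set.*

The exception in part 3 is unavoidable, since neither the transfer nor a null set affects joint profit. The idea behind part 1 is that the shared consumers were not buying from $A$ at price $p$. Removing them leaves the revenue from that price intact and cannot raise the revenue from any other. Parts 2 and 3 are proved one consumer at a time.

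**Proof:** *Part 1.* For every $S\subseteq\{x\le p\}$, and in particular for $S^*$, every price $q$ satisfies
$$R_S(q)\le R_\emptyset(q)\le R_\emptyset(p)=R_S(p).\tag{1}$$

*Part 2.* Nothing changes outside $S^*$. A consumer in $S^*$ now pays $x$ to $A$ instead of $p-x$ to $B$, and $A$ pays $B$ a fee of $p/2$ for her record. The gains of $A$, of $B$, and of the consumer are, respectively,
$$x-\frac p2,\qquad x-\frac p2,\qquad p-x.$$
All three are nonnegative on $S^*$ and positive in its interior.

*Part 3.* Let $y$ be a consumer's payment under $(S,r)$ and $q$. Her utility is at least $w-p$. If she buys from $B$, this means $y\le p-x$. If she buys from $A$, it means $y\le p$, and Lemma 1 adds $y\le x$. Hence
$$y\ \le\ \max\{p-x,\ \min\{p,x\}\}=\begin{cases}p&\text{if }x>p,\\ x&\text{if }p/2\le x\le p,\\ p-x&\text{if }x<p/2.\end{cases}\tag{2}$$
The right-hand side is exactly her payment under $M^*$ at price $p$. Taking expectations proves optimality.

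If the joint profits are equal, then (2) is tight almost everywhere. So some consumer with $x>p$ pays $p$. She buys from $A$, since $p>p-x$, and she is not shared, since $p\ne x$. Thus $q=p$. At this price, sharing changes the payment of every consumer except the one with $x=p/2$, by Lemma 1. Equal payments therefore force $S=S^*$ up to a null set. ∎

**Example 2.** For uniform $F$ we have $p=t/2$, $S^*=[1/4,3/8]$, and $r^*=t/32$. Each of the three gains in part 2 averages $t/8$ over $S^*$. So $A$'s profit, $B$'s profit, and total consumer utility each rise by $t/64$.

## 6 Consumer Opt-In

Inequalities (1) and (2) also yield the results of [5] on consumer consent. The benchmark remains $E(p)$.

### 6.1 The Extended Model

Consumers first decide whether to allow their data to be sold. If $C$ is the set of those who agree, a mechanism $(S,r)$ is *feasible* when $S\subseteq C$. The solution concept of [5], adapted there from [7], is the following.

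**Definition 1.** A *threat-free Nash equilibrium* (TFNE) consists of a set $C^*$ and, for each $C\subseteq[0,1]$, a feasible mechanism $m(C)$ with an equilibrium price $q(C)$, such that:

1. No consumer gains by unilaterally changing her decision at $C^*$.
2. Whenever $C$ differs from $C^*$ in at most one point, $m(C)$ with price $q(C)$ is IR and maximizes joint profit among the mechanisms feasible for $C$.

A mechanism may have several equilibrium prices, and the definition in [5] does not say which one is used in condition 2. We consider two readings. Under *status-quo pricing*, $A$ keeps the price $p$ whenever it remains optimal. Under *free selection*, the firms may pair a mechanism with any of its equilibrium prices.

We will use one further consequence of (1). If $S\subseteq\{x\le p\}$ and $q$ is an equilibrium price for $S$, then (1) holds with equality throughout. Therefore
$$q\in P_A\quad\text{and}\quad S\cap\{x>q\}\text{ is null}.\tag{3}$$

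### 6.2 Pareto-Improving Equilibrium

**Proposition 4.** *Assume status-quo pricing, or else free selection and $p=\max P_A$. Then there is a TFNE whose outcome is $M^*$ with price $p$.*

**Proof:** Let $C^*=S^*$, and let $q(C)=p$ for all $C$. Let $m(C)=(C\cap S^*,r^*)$ if $C$ differs from $S^*$ in at most one point, and $m(C)=(\emptyset,0)$ otherwise. By (1), $p$ is an equilibrium price in each case. A consumer who leaves $C^*$ gives up the gain $p-x\ge0$, and one who joins changes nothing. This is condition 1.

For condition 2, note that a single point does not affect profits. So $m(C)$ yields the same profits as $M^*$, and we may assume that a feasible alternative has $S\subseteq S^*$. Its price satisfies $q\le p$, by (1) under the first assumption and by (3) under the second. By Lemma 1 it then harms no consumer, and Proposition 3 completes the proof. ∎

### 6.3 Consumer-Optimal Equilibrium

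**Proposition 5.** *Let $p\in P_A$, and adopt either reading. If the outcome of a TFNE harms no consumer, then its total consumer utility is at most that under $M^*$ with price $p$.*

**Proof:** Let $S$ and $q$ be the outcome. Sharing a consumer with $x>p$ would harm her, so $S\subseteq\{x\le p\}$. A price above $p$ would harm the unshared consumers, so $q\le p$. By (1), the firms could choose any measurable subset of $S$ together with the price $p$.

Suppose $q<p$. Raising the price to $p$ leaves $A$'s revenue unchanged and lowers $B$'s revenue from no consumer. By (3), it also brings $B$ new revenue from almost every consumer with $q<x<p$. This contradicts condition 2, so $q=p$.

Next, ceasing to share a consumer with $x<p/2$ strictly raises her payment, from $|x|$ to $p-x$. Hence $S\subseteq S^*$ up to a null set. The consumers' total gain is therefore $\mathbb E[(p-x)\mathbf 1_S]\le\mathbb E[(p-x)\mathbf 1_{S^*}]$. ∎

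**Remark 1.** Under free selection, the condition $p=\max P_A$ in Proposition 4 cannot be dropped. Suppose that $\bar p=\max P_A>p$ and that a TFNE shares $S^*$. Its price is at most $\bar p$ by (3). The last two paragraphs of the proof above, applied with $\bar p$ in place of $p$, show that almost every shared consumer has $x\ge\bar p/2$. This is false for $S^*=\{p/2\le x\le p\}$.

## 7 Conclusion

Protecting a consumer caps what either firm can charge her, and competition from the informed firm puts a second cap on its rival. The interval of Gradwohl and Tennenholtz assigns each consumer to the firm that can charge her more under these caps, and it leaves the uniform price optimal. Its optimality among mechanisms that harm no consumer thus follows without determining how the uniform price responds to any other sale.

## References

[1] S. N. Ali, G. Lewis, and S. Vasserman. Voluntary disclosure and personalized pricing. *Review of Economic Studies* 90(2), 2023. arXiv:1912.04774.

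[2] D. Bergemann, B. Brooks, and S. Morris. The limits of price discrimination. *American Economic Review* 105(3), 2015.

[3] C. Choe, J. Cong, and C. Wang. Softening competition through unilateral sharing of customer data. *Management Science*, published online 2023. doi:10.1287/mnsc.2023.4689.

[4] R. Gradwohl and M. Tennenholtz. Pareto-improving data-sharing. arXiv:2205.11295, 2022.

[5] R. Gradwohl and M. Tennenholtz. Selling data to a competitor (extended abstract). *Proceedings of TARK 2023*, EPTCS. arXiv:2307.05078.

[6] R. Gradwohl and M. Tennenholtz. Selling data to a competitor. Full version, arXiv:2302.00285, 2023.

[7] R. Gradwohl, N. Livne, and A. Rosen. Sequential rationality in cryptographic protocols. *ACM Transactions on Economics and Computation* 1(1), 2013.

[8] J.-F. Thisse and X. Vives. On the strategic choice of spatial price policy. *American Economic Review* 78(1), 1988.
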